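# Online LLM Selection via Constrained Bandits with Reactive Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the LLM selection model of Huang, Liu and Xu, all tasks in a time slot share one draw of accuracy and latency, and the learner receives a prediction of total demand. We ask what happens when the total is predicted perfectly but the load of each slot can react to that slot's draw. The benchmark is what a learner who knows the models can guarantee against every such demand. Suppose there are $K$ models and $T$ slots, loads lie in a range of width $\eta$, and a volume $M$ is free to move between slots. For budgets linear in $T$, we prove that the minimax rate for the larger of regret and covering violation is
$$\widetilde\Theta\Big(\sqrt{KT}+\min\{M,(\eta KT^2)^{1/3}\}\Big).$$
Our algorithm respects hard budgets, needs no strict feasibility for the covering constraints, and runs in polynomial time for any fixed number of constraints. Without the prediction, the benchmark is weaker and can be learned at rate $\widetilde O(\sqrt{KT})$. We also show that pacing the budget evenly can lose $\Omega(T)$ even when the models are known.

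## 1 Introduction

A service that hosts several large language models (LLMs) must learn which to use while staying within a budget and meeting a latency service-level agreement (SLA). Huang, Liu and Xu [1] formulate this as a bandit problem with packing and covering constraints. One model is chosen at the start of each slot, and every task arriving in the slot shares its random accuracy and latency. A predictor estimates the total number of tasks.

Their linear program multiplies total load by mean outcome, which presumes that the load does not depend on the draw. Yet tasks arrive while the draw is in force. Clients may resubmit after poor answers or defer work when responses are slow. If late slots carry twice the load, a model that is on time in 80% of slots is on time for only two thirds of tasks. This suggests a concrete form of the adversarial demand that [1] leaves to future work:

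> If total demand is known but its timing reacts to the service, how much can be guaranteed, and how quickly can that guarantee be learned?

Two difficulties arise. First, a model is no longer described by its means, because demand can reweight its outcomes. Second, the known total couples the slots. Load placed on a failed trial is load that cannot earn reward later, so exploration is costly even among equally good models.

Write
$$\mathcal R=\sqrt{KT}+\min\{M,(\eta KT^2)^{1/3}\}.$$
Our contributions are as follows.

- We replace the linear program by a deterministic planning game, and give an algorithm with regret and covering violation $\widetilde O(\mathcal R)$ for linear budgets (Theorem 1).
- We prove a matching lower bound $\Omega(\mathcal R)$ for every value of the predicted total (Theorem 2).
- We show that the guarantee available without a prediction is learnable at rate $\widetilde O(\sqrt{KT})$ (Theorem 3).
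- We give a one-budget instance in which every near-optimal policy can be forced to idle through almost all of the first $T/8$ slots (Proposition 1).

## 2 Related Work

**Bandits with constraints and time-varying demand.** Bandits with knapsacks [3] and their extension to convex constraints [4] have square-root regret. Lyu and Cheung [2] add demand multipliers and predictions of their total, and keep this rate for packing constraints when the predictions are exact. The bounds stated in [1] add covering constraints and have order $T^{3/4}$. In both works, demand does not depend on the realized outcomes.

Fully adversarial knapsack problems rule out sublinear regret [5]. Positive results assume limited non-stationarity [6], [7], or restrict the comparator to a spending plan [8]. Treating reactions as non-stationarity costs order $M$, which is typically linear in $T$. We know of no earlier sublinear bound for the problem studied here.

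**Risk-averse and robust bandits.** Without constraints, a demand that saw all draws in advance would score the learner by a combination of the mean and the conditional value at risk of its rewards. Criteria of this kind are studied in [9], [10], [11]. For the mean–variance criterion, the penalty for mixing arms is known to give a $T^{2/3}$ rate [9], [10]. That is the closest precedent for our lower bound, although our demand must act online. With constraints, committing to one model or one mixture is insufficient. Kosoy [12] studies arms whose outcome laws are chosen adversarially from convex sets, without a total that couples the rounds.

**Approachability and control.** We track vectors by Blackwell's method [13]. The passage to a deterministic game follows the idea of weak approachability [14], and following a simulated play is Krasovskii and Subbotin's control with a guide [15]. Our exploration test is in the spirit of [16]. Theorem 3 uses a moving target, as in response-based approachability [17].

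## 3 System Model

There are $T\ge2$ rounds. The action set $\mathcal A$ contains $K$ models and a no-operation action, which we call idling.

**Model Performance and Cost.** In round $t$ the learner picks $a_t\in\mathcal A$. A per-task reward $r_t\in[0,1]$ and usage vector $z_t\in[0,1]^d$ are drawn from the unknown law of $a_t$, independently of the past. Both are zero when idling. The load $q_t$ is then chosen. The learner observes $(r_t,z_t,q_t)$ and accrues $q_t(r_t,z_t)$.

**Reactive Demand.** Loads are normalized by their peak, so $q_t\in[1-\eta,1]$, where $0\le\eta\le1/2$. A *demand rule* chooses $q_t$, possibly at random, from the history up to and including the outcome of round $t$. It is *admissible* if $\sum_tq_t=Q$ along every history. The learner knows $T$, $\eta$ and $Q\in[(1-\eta)T,T]$. The *movable volume* is
$$M=\min\{Q-(1-\eta)T,\ T-Q\}\le\eta T/2 .$$

**Constraints.** Each usage coordinate $i$ has a known threshold $B_i\in(0,T]$ and is of packing or covering type. Let $\tau$ be the first round in which a cumulative packing usage exceeds its threshold, with $\tau=T+1$ if there is none. After round $\tau$ the learner must idle. The latency SLA is the covering constraint in which $z_t^{(i)}$ indicates an on-time slot and $B_i=\alpha Q$. Let $B$ be the smallest packing threshold, with $B=T$ if there is none.

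**Objective.** The reward and the covering violations are
$$R=\sum_{t<\tau}q_tr_t,\qquad V_i=\Big[B_i-\sum_{t<\tau}q_tz_t^{(i)}\Big]_+ .$$

## 4 Reactive Demand Bandit Formulation with General Constraints

**Constraint Structure.** Define the signed outcome and the target at reward level $v$ by
$$X_t=(r_t,\,-z_t^{\rm pack},\,z_t^{\rm cov}),\qquad b(v)=(v,\,-B^{\rm pack},\,B^{\rm cov}).$$
Vector inequalities are coordinatewise, and distances are in $\ell_\infty$. Let $P_a$ be the law of $X_t$ under action $a$, with mean $\mu_a$. The possible conditional means of $q_t(1,X_t)$ form the compact convex set $C_a=C(P_a)$, where
$$C(P)=\{\mathbb E_P[q(X)(1,X)]:\ 1-\eta\le q(\cdot)\le1\}.$$
This is a scaled and shifted lift zonoid [18]. Its support function is
$$h_P(\lambda)=\mathbb E_P\,\psi(\langle\lambda,(1,X)\rangle),\qquad \psi(x)=\max\{x,(1-\eta)x\}.$$

**Benchmark.** A level $v$ is *attainable* if some policy that knows all the laws $P_a$ has the following property. Against every admissible rule, with probability at least $1/T$, it earns $R\ge v$ and has every $V_i=0$. We assume that level $0$ is attainable, and let $\mathrm{OPT}$ be the supremum of attainable levels. Regret is $\mathrm{OPT}-R$.

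The probability $1/T$ makes the benchmark generous. If a policy meets the constraints surely and guarantees $\mathbb ER\ge v\ge1$, then $v-1$ is attainable, since $R\le T$. Our lower bounds use only policies that succeed with probability at least $1/2$.

A budget can be overshot by at most one. Hence success at level $v$ implies
$$\sum_{t=1}^Tq_tX_t\ge b(v)-\mathbf 1. \tag{1}$$

Fix $\delta\in(0,1)$ and put
$$\iota=\log\frac{8(d+2)(K+1)T}{\delta},\qquad \sigma=13\sqrt{T\iota}.$$
We need two elementary tools.

**Lemma 1 (Clipping).** Proposed loads $\hat q_t\in[1-\eta,1]$ can be converted online into loads $q_t\in[1-\eta,1]$ with $\sum_tq_t=Q$ and $\sum_t|q_t-\hat q_t|=|Q-\sum_t\hat q_t|$.

*Proof.* Take the load nearest to $\hat q_t$ that leaves a remaining volume in $[(1-\eta)(T-t),\,T-t]$. If the first correction is upward, the remaining volume is $T-t$, so all later loads equal $1$. If it is downward, all later loads equal $1-\eta$. Thus all corrections have the same sign. ∎

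Let $\mathcal E$ be a set of signed coordinate vectors in dimension at most $d+2$. A *tracker* receives vectors $D_j$ with $\|D_j\|_\infty\le2$. It runs exponential weights on $\mathcal E$ with gains $\langle e,D_j\rangle$, tuned for horizon $T$. Let $\lambda_j\in\operatorname{conv}\mathcal E$ be its weighted average before step $j$, and let $\mathbb E_j$ be expectation given the past.

**Lemma 2 (Tracking).** For fixed $n\le T$, with probability at least $1-e^{-\iota}$,
$$\max_{e\in\mathcal E}\Big\langle e,\sum_{j\le n}D_j\Big\rangle\le\sum_{j\le n}\mathbb E_j\langle\lambda_j,D_j\rangle+6\sqrt{T\iota}.$$

*Proof.* For gains in $[-2,2]$, exponential weights has regret at most $\sqrt{8T\log|\mathcal E|}$ [19]. By Azuma–Hoeffding, replacing its gains by their conditional means costs at most $\sqrt{8T\iota}$. ∎

The *two-sided* tracker uses all signed coordinate vectors, so its left side is $\|\sum_jD_j\|_\infty$.

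**Planning Game.** Take finite sets $G_a\subset[-1,1]^{d+2}$ and radii $w_a\ge0$. In each step $j=1,\dots,T$, a planner names an action $a'_j$, and an opponent answers with $g_j=(p_j,y_j)\in G_{a'_j}$. The scalar $p_j$ represents load. The planner *wins at level $v$* if
$$\sum_j\big(y_j+2w_{a'_j}\mathbf 1\big)\ \ge\ b(v)-\Big(\sigma+\Big|\sum_jp_j-Q\Big|\Big)\mathbf 1. \tag{2}$$
This game takes the place of the linear program in [1].

**Lemma 3 (Relaxation).** Suppose every point of $G_a$ is within $w_a$ of $C_a$, for each $a$. Then the planner has a winning strategy at every attainable level.

*Proof.* The game is finite with perfect information. It therefore suffices to beat each deterministic strategy of the opponent by some action sequence.

Fix such a strategy. Run a policy attaining $v$ in the real system, and pass its actions $a_t$ to the opponent. For each answer $g_t$, choose $c_t\in C_{a_t}$ within $w_{a_t}$ of $g_t$.

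Define the demand using a two-sided tracker. Propose $\hat q_t=1$ if $\langle\lambda_t,(1,X_t)\rangle\ge0$, and $\hat q_t=1-\eta$ otherwise. Feed the tracker $D_t=c_t-\hat q_t(1,X_t)$, and clip the proposals by Lemma 1. This rule is admissible.

Given the past and $a_t$, the mean of $\langle\lambda_t,D_t\rangle$ is $\langle\lambda_t,c_t\rangle-h_{P_{a_t}}(\lambda_t)\le0$. Since $e^{-\iota}<1/T$, some realization satisfies both (1) and
$$\Big\|\sum_tg_t-\sum_t\hat q_t(1,X_t)\Big\|_\infty\le\kappa:=6\sqrt{T\iota}+\sum_tw_{a_t}.$$
On this realization, Lemma 1 gives $\sum_t|q_t-\hat q_t|\le|\sum_tp_t-Q|+\kappa$. Hence
$$\sum_ty_t\ge b(v)-\Big(1+2\kappa+\Big|\sum_tp_t-Q\Big|\Big)\mathbf 1,$$
which implies (2). ∎

## 5 Algorithm Design

The algorithm explores until every mixture that an optimistic plan might use is well estimated. It then replays that plan against a simulated opponent who tracks the real demand.

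### 5.1 Confidence Bound Estimation

Let $\hat P_a$ be the empirical law of the $N_a$ outcomes observed for action $a$, and let $\hat\mu_a$ be its mean. The outcomes are not weighted by load. If $N_a=0$, take any law.

Let $G_a$ consist of the points of $T^{-1}\mathbb Z^{d+2}\cap[-1,1]^{d+2}$ within $1/T$ of $C(\hat P_a)$. Let $w_a$ be $\min\{2,9\sqrt{\iota/N_a}\}$, rounded up to a multiple of $1/T$.

**Lemma 4 (Confidence Sets).** With probability at least $1-\delta/4$, the following hold for all actions at all times. Both $C(\hat P_a)$ and $G_a$ are within Hausdorff distance $w_a$ of $C_a$, and $\|\hat\mu_a-\mu_a\|_\infty\le w_a$.

*Proof.* The successive outcomes of an action can be drawn in advance as an i.i.d. sequence. Fix $a$ and a sample size $N\ge1$. The Hausdorff distance between the two convex sets equals $\sup_{\|\lambda\|_1\le1}|h_{\hat P_a}(\lambda)-h_{P_a}(\lambda)|$.

The function $\psi$ is 1-Lipschitz and vanishes at zero. With independent signs $\epsilon_k$, symmetrization and contraction [20] bound the expected supremum by
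$$4\,\mathbb E\Big\|\frac1N\sum_{k\le N}\epsilon_k(1,X_k)\Big\|_\infty\le4\sqrt{\frac{2\log(2d+4)}N}.$$
McDiarmid's inequality adds at most $\sqrt{2\iota/N}$, except with probability $e^{-\iota}$. The total is at most $8\sqrt{\iota/N}$, and the lattice adds at most $1/T$.

Hoeffding's inequality gives $\|\hat\mu_a-\mu_a\|_\infty\le\sqrt{\iota/N}$, except with probability $e^{-\iota}$. All these distances are at most $2$ in any case. A union bound over $a$ and $N\le T$ completes the proof. ∎

### 5.2 Planning with the Predicted Demand

Let $\hat v$ be the largest integer in $[0,T]$ at which the planner can win the current game. If there is none, the algorithm idles from then on. Define
$$\mathcal U=\Big\{u\text{ a distribution on }\mathcal A:\ \sum_au_a(\hat\mu_a+2w_a\mathbf 1)\ge\frac{b(\hat v)}T-\Big(2\eta+\frac{\sigma+2}T\Big)\mathbf 1\Big\}.$$

Every $(p,y)\in G_a$ satisfies $y\le\hat\mu_a+(\eta+1/T)\mathbf 1$ and $|p-Q/T|\le\eta+1/T$. Substituting in (2) shows that
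$$\text{the action frequencies of every play that wins at level }\hat v\text{ lie in }\mathcal U. \tag{3}$$

### 5.3 Algorithm Description

**Algorithm 1 (Plan and Replay).** The parameters are $\Delta=(\eta K\iota/T)^{1/3}$ and a reserve length $n_0\ge1$.

1. *Reserve.* Idle for $n_0$ rounds.
2. *Explore.* Before each round, recompute $G_a$, $w_a$, $\hat v$ and $\mathcal U$. If some $u\in\mathcal U$ has $\langle u,w\rangle>\Delta$, draw $a_t\sim u$ and repeat. Otherwise freeze the game and a strategy winning at level $\hat v$. Let $n$ be the number of exploration rounds.
3. *Rescale.* Let $\gamma=1-(n_0+n)/T$, and let $\bar q$ be the average load so far. Put $\varphi(q)=\gamma q+(1-\gamma)\bar q$.
4. *Replay.* Start a two-sided tracker. For $j=1,\dots,T$:
   - Let the strategy name $a'_j$. Answer it with a point $g_j\in G_{a'_j}$ maximizing $\langle\lambda_j,g\rangle$.
   - With probability $\gamma$, play $a'_j$ in the next real round $t$ and feed the tracker $D_j=\varphi(q_t)(1,X_t)-\gamma g_j$.
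   - Otherwise use no real round, and feed it $D_j=-\gamma g_j$.

The algorithm ends after round $T$ and idles in any rounds left over.

A position of the game consists of the step number and a running sum on the lattice. Membership in $G_a$ is decided by a linear program. Backward induction therefore implements the algorithm in $\operatorname{poly}(K)\,T^{O(d+1)}$ time.

## 6 Main Results

We first bound the losses of the two active phases. Fix an attainable integer $v^*\ge\max\{0,\mathrm{OPT}-1\}$. On the event of Lemma 4, Lemma 3 gives $\hat v\ge v^*$ throughout.

We analyze the process with the hard stop disabled, and then show that it never fires. Each of the next two lemmas holds on the event of Lemma 4, outside a further event of probability at most $\delta/4$.

**Lemma 5 (Cost of Exploration).** We have $\eta n=O(T\Delta)$ and
$$\sum_{t=n_0+1}^{n_0+n}q_tX_t\ge\frac nT\,b(v^*)-E_1\mathbf 1,\qquad E_1=O\big(T\Delta+\sqrt{KT\iota}\big).$$

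*Proof.* Let $u_t$ and $w_t$ be the mixture and radii in exploration round $t$. Summing the radii action by action gives $\sum_tw_{t,a_t}=O(\sqrt{Kn\iota})$.

Apply Azuma–Hoeffding to $w_{t,a_t}$ and to each coordinate of $q_tX_t$, with a union bound over $n\le T$. Each sum is at least the sum of its conditional means minus $O(\sqrt{n\iota})$. In particular,
$$n\Delta\le\sum_t\langle u_t,w_t\rangle=O(\sqrt{Kn\iota}).$$
For $\eta>0$ this gives $\eta n=O(\eta K\iota/\Delta^2)=O(T\Delta)$. For $\eta=0$ that claim is trivial.

For any demand rule, the conditional mean of $q_tX_t$ given $a_t=a$ is at least $\mu_a-\eta\mathbf 1$. Since $u_t\in\mathcal U$,
$$\mathbb E_t[q_tX_t]\ge\frac{b(v^*)}T-\Big(3\eta+\frac{\sigma+2}T+3\langle u_t,w_t\rangle\Big)\mathbf 1 .$$
Summing over the exploration rounds proves the lemma. ∎

**Lemma 6 (Accuracy of the Replay).** With $E_2=4T\Delta+27\sqrt{T\iota}$,
$$Y:=\sum_{t>n_0+n}\varphi(q_t)X_t\ \ge\ \gamma\,b(v^*)-E_2\mathbf 1 .$$

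*Proof.* Assume $\gamma>0$, since otherwise there is nothing to prove. For the analysis, let the replay finish all $T$ steps, appending fictitious rounds of load $1$ if necessary. By Hoeffding's inequality, the number of rounds it requests is within $\sqrt{T\iota}$ of $\gamma T$.

The simulated play wins at level $\hat v$. By (3) and the exit test of the exploration phase, $\sum_jw_{a'_j}\le T\Delta$.

The map $\varphi$ sends $[1-\eta,1]$ into itself. So when $a'_j$ is played, the conditional mean of $\varphi(q_t)(1,X_t)$ lies in $C_{a'_j}$. It follows that
$$\mathbb E_j\langle\lambda_j,D_j\rangle\le\gamma\Big(\max_{c\in C_{a'_j}}\langle\lambda_j,c\rangle-\max_{g\in G_{a'_j}}\langle\lambda_j,g\rangle\Big)\le w_{a'_j}.$$

The last $\gamma T$ real rounds carry volume $Q-(1-\gamma)T\bar q$. Their rescaled loads therefore sum to exactly $\gamma Q$. Lemma 2, together with the bound on the number of requested rounds, gives
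$$\Big\|(\gamma Q,Y)-\gamma\sum_j(p_j,y_j)\Big\|_\infty\le\kappa':=T\Delta+7\sqrt{T\iota}.$$
In particular $\gamma|\sum_jp_j-Q|\le\kappa'$. Multiplying (2) by $\gamma$ now yields $Y\ge\gamma b(\hat v)-(\sigma+2T\Delta+2\kappa')\mathbf 1$. ∎

**Theorem 1 (Regret and Violation under Reactive Demand).** Run Algorithm 1 with the reserve specified below, using the constant-load variant described below if $M<(\eta KT^2)^{1/3}$. Against every admissible rule, with probability at least $1-\delta$, no budget is exceeded and
$$\max\Big\{\mathrm{OPT}-R,\ \max_iV_i\Big\}=O\Big(\frac TB\sqrt\iota\;\mathcal R\Big).$$

*Proof.* **Case 1: $M\ge(\eta KT^2)^{1/3}$.** Let $E=C(T\Delta+\sqrt{KT\iota})$, where the absolute constant $C$ is large enough that $E\ge\eta n+E_1+2E_2$ on the events above. Set $n_0=\lceil2ET/B\rceil$. If $n_0\ge T$, the claim is trivial.

Consider a packing coordinate $i$, and put $\beta=1-\gamma=(n_0+n)/T$. Since $\bar q\ge(1-\eta)q$, we have $\varphi(q)\ge(1-\beta\eta)q$. By Lemma 6, the replay spends at most
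$$\frac{(1-\beta)B_i+E_2}{1-\beta\eta}\le\big(1-\beta(1-\eta)\big)B_i+2E_2 .$$
Here we used $1-\beta\le(1-\beta\eta)(1-\beta(1-\eta))$. Exploration spends at most $nB_i/T+E_1$. The total is at most
$$B_i-\frac{(1-\eta)n_0B_i}T+\eta n+E_1+2E_2\le B_i .$$
Thus the hard stop never fires.

Now consider the reward or a covering coordinate, whose target lies in $[0,T]$. Since $|\varphi(q)-q|\le\beta\eta$, undoing the rescaling costs at most $\eta(n_0+n)$. Adding Lemmas 5 and 6, the total falls short of its target by at most $2n_0+E=O(ET/B)$.

**Case 2: $M<(\eta KT^2)^{1/3}$.** Consider the auxiliary system with unit loads, $\eta=0$, and outcomes $(Q/T)X_t$. The constant rule $q_t=Q/T$ is admissible, so $v^*$ is attainable in this system.

The constant-load variant runs Algorithm 1 on the auxiliary outcomes, ignores the real loads, and uses $E=C\sqrt{KT\iota}+2M$ to set $n_0$. Each real total differs from its auxiliary total by at most $\sum_t|q_t-Q/T|\le2M$. The computation of Case 1 then applies with this extra error. ∎

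The next theorem shows that this rate cannot be improved.

**Theorem 2 (Lower Bound).** There are absolute constants $c,T_0>0$ with the following property. For all $T\ge T_0$, $2\le K\le T$, $\eta\in[0,1/2]$ and $Q\in[(1-\eta)T,T]$, every learner has an instance and an admissible rule with
$$\mathrm{OPT}-\mathbb ER\ge c\,\mathcal R .$$

The instances have no constraints. A budget and an SLA can be added by making every model free and always on time.

*Proof.* **Instances.** If $M=Q-(1-\eta)T$, let $s=1$ and $q^0=1-\eta$. Otherwise let $s=-1$ and $q^0=1$. Admissible loads have the form $q_t=q^0+se_t$, with $e_t\in[0,\eta]$ and $\sum_te_t=M$.

Put $x_t=r_t$ if $s=1$, and $x_t=1-r_t$ if $s=-1$. For a constant $c_0\in\{0,Q\}$,
$$R=c_0+sq^0\sum_tx_t+\sum_te_tx_t. \tag{4}$$

For $0\le\theta\le1/16$, we use three kinds of model:

- A *safe* model has $x=\omega:=q^0T/(8Q)\in[1/12,1/6]$.
- An *ordinary* risky model has $x\sim\mathrm{Ber}(1/8-s\theta)$.
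- A *special* risky model has $x\sim\mathrm{Ber}(1/8+s\theta)$.

In instance $0$ all risky models are ordinary. In instance $k$, risky model $k$ alone is special. The divergence from the ordinary law to the special law is at most $69\theta^2$, by $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

Let $Z=c_0+sq^0T/8$. Always playing a safe model earns exactly $Z$. Always playing a special model earns at least $Z+q^0\theta T-1$ with probability at least $1/2$. This follows from (4), because a binomial median is within one of its mean.

**Demand.** The rule has a parameter $m\in[0,M/14]$ and is the same in all instances. Call a risky round with $x_t=0$ a *miss*. Split the horizon into halves of lengths $T_1=\lfloor T/2\rfloor$ and $T_2=T-T_1$. The proposals $\hat e_t$ are defined as follows.

- Each miss in the first half receives a bonus of $\eta/4$, truncated so that bonuses total at most $m$. Let $J$ be their total.
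- The *rate* $\nu_t$ is $M/T$ in the first half and $M/T-J/T_2\ge0$ in the second.
- A safe or idle round has $\hat e_t=\nu_t$.
- A risky round adds $\nu_t$ to a backlog. On a miss, as much backlog as possible is released, up to $3\eta/4$, and $\hat e_t$ is the release plus any bonus. Otherwise $\hat e_t=0$.

The proposals lie in $[0,\eta]$ and sum to $M-L$, where $L$ is the final backlog. Clip them by Lemma 1. This changes the right side of (4) by at most $L$.

To bound $L$, assume $\eta>0$, since otherwise $L=0$. We have $L=\max_{0\le j\le T}\sum_{t>j}\xi_t$, where $\xi_t=\nu_t-\frac{3\eta}4\mathbf 1\{\text{miss}\}$ in risky rounds and $\xi_t=0$ otherwise. In a risky round, $\xi_t$ has range $3\eta/4$ and conditional mean at most $-\eta/16$. Hoeffding's lemma gives $\mathbb E_te^{\xi_t/(2\eta)}\le1$. Hence $\mathbb Ee^{L/(2\eta)}\le T+1$, and $\mathbb EL\le\log(T+1)$.

**Regret.** Given the past and $a_t$, the mean of $sq^0(x_t-1/8)+\hat e_tx_t$ is

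- $\omega(\nu_t-M/T)\le0$ for a safe model,
- $-q^0\theta$ for an ordinary model,
- $q^0\theta$ for a special model.

Idling earns no more than a safe model would. If $N_k$ counts the plays of model $k$, the expected regret in instance $k$ is therefore at least
$$\tfrac12\theta\,\mathbb E_k[T-N_k]-1-\log(T+1). \tag{5}$$
The loads are functions of the actions and outcomes, so they add nothing to the divergence between instances.

**The square-root term.** We follow the standard argument of [21]. Use $K$ risky models, $m=0$ and $\theta=\sqrt{K/T}/24$. Some $k$ has $\mathbb E_0N_k\le T/K$, so the divergence from instance $0$ to instance $k$ is below $1/8$. Pinsker's inequality gives $\mathbb E_kN_k\le3T/4$. By (5), the regret is at least $\sqrt{KT}/192-O(\log T)$.

**The second term.** Use one safe model and $K-1$ risky models, with
$$m=\tfrac1{14}\min\big\{M,\ (\eta(K-1)T^2)^{1/3}\big\},\qquad\theta=m/T .$$
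We may assume $m\ge1$. In instance $0$, each conditional mean listed above is at most $-J/(12T_2)$ in the second half. Since $\mathrm{OPT}\ge Z$, the expected regret there is at least
$$\mathbb E_0J/12-\log(T+1). \tag{6}$$

Let $n_1=\lfloor4m/\eta\rfloor$, so $2m/\eta\le n_1\le T/7$. Let $A$ be the event that the first half has fewer than $n_1$ risky rounds. Each of the first $n_1$ risky rounds in that half is a miss with conditional probability at least $3/4$, and then receives a full bonus. Hence
$$\mathbb E_0J\ge\tfrac{3}{16}\eta n_1\,\mathbb P_0(A^c)\ge\tfrac38m\,\mathbb P_0(A^c).$$
If $\mathbb P_0(A)\le1/2$, then (6) is at least $m/64-\log(T+1)$.

Otherwise, stop the process at the $n_1$-th risky round or at round $T_1$, whichever comes first. The stopped history determines $A$. In instance $0$, some risky model $k$ has at most $n_1/(K-1)$ expected plays in it. The divergence between the stopped histories is then at most
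$$\frac{69\,\theta^2n_1}{K-1}\le\frac{276\,m^3}{\eta(K-1)T^2}<\frac18 .$$
So $\mathbb P_k(A)\ge1/4$. On $A$ we have $T-N_k\ge T/4$, and (5) is at least $m/32-O(\log T)$.

Taking the larger of the two lower bounds proves the theorem for $T\ge T_0$. ∎

We now remove the prediction. Define $\mathrm{OPT}^\circ\le\mathrm{OPT}$ as in Section 4, with the same thresholds, but against all demand rules regardless of their total. Assume again that level $0$ is attainable.

**Theorem 3 (No Prediction).** There is a polynomial-time algorithm that, against every demand rule and with probability at least $1-\delta$, exceeds no budget and has
$$\max\Big\{\mathrm{OPT}^\circ-R,\ \max_iV_i\Big\}=O\Big(\frac TB\sqrt{KT\iota}\Big).$$

*Proof.* For $\lambda$ in the simplex of $\mathbb R^{d+1}$, let $f_a(\lambda)=-h_{P_a}(0,-\lambda)$. This is the smallest possible conditional mean of $q\langle\lambda,X\rangle$ under action $a$.

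Run a policy attaining $v$ against the rule that achieves this minimum in every round. By (1) and Azuma–Hoeffding,
$$T\max_af_a(\lambda)\ge\langle\lambda,b(v)\rangle-\sigma .$$
This holds for every $\lambda$, and by continuity it holds at $v=\mathrm{OPT}^\circ$.

The algorithm idles for $n_0$ rounds and then runs a tracker on the positive coordinate vectors. Let $\hat f_a$ be the empirical version of $f_a$. In round $t$ it plays an action maximizing $\hat f_a(\lambda_t)+w_a$, and lets $v_t$ be the largest $v\in[0,T]$ with
$$T\big(\hat f_{a_t}(\lambda_t)+w_{a_t}\big)\ge\langle\lambda_t,b(v)\rangle-\sigma,$$
or $v_t=0$ if there is none. It feeds the tracker $D_t=b(v_t)/T-q_tX_t$.

On the event of Lemma 4, $v_t\ge\mathrm{OPT}^\circ$ and $\mathbb E_t\langle\lambda_t,D_t\rangle\le\sigma/T+2w_{a_t}$. The radii sum to $O(\sqrt{KT\iota})$, so Lemma 2 gives
$$\sum_tq_tX_t\ge(1-n_0/T)\,b(\mathrm{OPT}^\circ)-E^\circ\mathbf 1,\qquad E^\circ=O(\sqrt{KT\iota}).$$
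Taking $n_0=\lceil E^\circ T/B\rceil$ completes the proof. ∎

**Remark.** The $T^{2/3}$ rate needs both a reacting demand and a benchmark that uses the prediction. Without reaction, [2] gives a square-root rate for packing constraints. Without the prediction, Theorem 3 does.

An inexact prediction can also be used. Suppose $\hat Q\in[(1-\eta)T,T]$ is within a known $\varepsilon$ of $Q$. Use $\hat Q$ in (2) and add $\varepsilon$ to $\sigma$. By the triangle inequality, Lemma 3 still holds, and $E_1,E_2$ grow by $O(\varepsilon)$. With the reserve enlarged accordingly, the bound of Case 1 grows by $O(\varepsilon T/B)$.

## 7 Example

We report no simulations. Instead we analyze an instance that explains why Algorithm 1 commits to a strategy rather than to a mixture.

Let $8$ divide $T$, and take $\eta=1/2$, $Q=3T/4$ and one budget $B=3T/8$. There are two models, each costing $1$ per task. Model 1 has reward $\mathrm{Ber}(1/4)$, and model 2 has reward $\frac14\mathrm{Ber}(3/4)$.

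**Proposition 1 (Service Must Start Late).** There is an admissible rule against which every policy, even one that knows the models, satisfies
$$\mathrm{OPT}-\mathbb ER\ge\mathbb EN/96-O(\sqrt T),$$
where $N$ is the number of non-idle rounds among the first $T/8$.

*Proof.* **A good policy.** Idle until the remaining volume first falls into $(B-1,B]$, and let $n$ rounds remain. If $n\ge T/2$, play model 1 to the end, earning at least $\frac12\mathrm{Bin}(n,\frac14)$. Otherwise play model 2, earning at least $\frac14\big(B-1-\mathrm{Bin}(n,\frac14)\big)$. Either amount is at least $T/16-1$ with probability at least $1/2$. Thus $\mathrm{OPT}\ge B/6-1$.

**The demand.** Call the first $T/8$ rounds early and the others late. In non-idle rounds, propose the following loads.

| Round | Model | Load if $r>0$ | Load if $r=0$ | Mean load | Mean of $\hat q(r-z/6)$ |
|---|---|---|---|---|---|
| early | 1 | 1/2 | 1 | 7/8 | −1/48 |
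| early | 2 | 1/2 | 1 | 5/8 | −1/96 |
| late | 1 | 1/2 | 5/6 | 3/4 | 0 |
| late | 2 | 2/3 | 1 | 3/4 | 0 |

Let $\Gamma_t=\sum_{j\le t}(\hat q_j-3/4)$. In early idle rounds propose $3/4$. In late idle rounds propose the load that minimizes $|\Gamma_t|$. Clip by Lemma 1. Total spending is at most $B+1$, so the table gives
$$\mathbb ER\le(B+1)/6-\mathbb EN/96+\mathbb E|\Gamma_T| .$$

It remains to bound $\Gamma_T$. Let $S_t$ be the martingale that sums $\hat q_j-3/4$ over late non-idle rounds up to $t$. Each non-idle round spends at least $1/2$, so at least $T/8-2$ late rounds are idle. Also $|\Gamma_{T/8}|\le T/32$.

Suppose $\Gamma_T>0$. If $\Gamma_t>0$ for all $t\ge T/8$, every late idle round lowers $\Gamma$ by $1/4$, and so $\Gamma_T\le\frac12+S_T$. Otherwise let $t_0\ge T/8$ be the last time with $\Gamma_{t_0}\le0$. No later idle round raises $\Gamma$, so $\Gamma_T\le S_T-S_{t_0}$. The case $\Gamma_T<0$ is symmetric. Doob's inequality gives $\mathbb E|\Gamma_T|=O(\sqrt T)$. ∎

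Any policy that spends in proportion to elapsed demand has $N=\Omega(T)$, and hence linear regret. Idling first makes the demand commit to how much volume per slot remains, and the learner can then choose the model suited to it.

## 8 Conclusion

When demand reacts to the outcome shared by a slot, the order of service matters and an exact prediction no longer gives square-root regret. For linear budgets, the minimax rate for packing and covering problems is $\sqrt{KT}+\min\{M,(\eta KT^2)^{1/3}\}$, up to logarithmic factors.

Three questions remain open. We have not shown that the factor $T/B$ is necessary. The planning step is exponential in the number of constraints. Finally, our benchmark is a worst-case guarantee, and Algorithm 1 does not promise the linear-program value of [1] when demand happens not to react.
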